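# Pessimistic Null Controllability in Semivectorial Bilevel Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader with $k$ inputs and a coalition of $p$ followers with $m$ inputs act on the time-invariant system $\dot x=Ax+B_lu_l+B_fu_f$. The followers have quadratic costs and may choose any Pareto optimal response. We ask which initial states the leader can bring arbitrarily close to the origin against all these responses at once. He can always do so from the range of $[B_l,AB_l]$. Suppose that $(A,B_f)$ is controllable, that the $k+m$ input directions are independent, and that the costs are generic. If $p,m\ge3$ and $k<(p-1)m$, we prove that he can do so from no other state. In this case we also find the order of the logarithm of the pessimistic terminal error as the leader's budget grows. If $k>(p-1)m$, he can steer every state. For $p=2$ and $m\ge3$, one input suffices on a nonempty open set of costs. The main tool is a converse Abel theorem for the eigenvalues of the followers' Hamiltonian matrix.

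## 1 Introduction

Our purpose is to find the initial states that a leader can drive to the origin when he does not know which Pareto compromise his followers will adopt.

We work with the semivectorial bilevel control problems of Bonnel and Morgan, who obtained existence results [3] and studied optimality conditions [2]. In the linear-quadratic part of [2], the leader chooses a control in a ball of $L_2$, and the followers minimize a weighted sum of their costs. A pessimistic leader must be prepared for all weights. We take the norm of the terminal state as his objective and let the radius $\rho$ of the ball grow.

Two ways of succeeding are open to him:

(i) *Speed.* He can imitate an impulse and its first derivative, whose effect does not involve the followers' costs. This steers the states in $\mathcal K=\operatorname{im}[B_l,AB_l]$ (Theorem 1).

(ii) *Unanimity.* With more than $(p-1)m$ inputs, he can arrange that all the followers prefer the same response. For generic costs, under the controllability and independence assumption (SA) below, this combines with (i) to steer every state (Theorem 3).

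Our main result, Theorem 2, says that nothing else works. Assume (SA), $p,m\ge3$ and $k<(p-1)m$. For generic costs, the pessimistic terminal error behaves as follows when $\rho\to\infty$.

| Initial state | Error |
|---|---|
| $x_0\in\operatorname{im}B_l\setminus\{0\}$ | $\log(1/\text{error})\asymp\rho\log\rho$ |
| $x_0\in\mathcal K\setminus\operatorname{im}B_l$ | $\log(1/\text{error})\asymp\rho^{1/3}\log\rho$ |
| $x_0\notin\mathcal K$ | bounded away from zero |

Thus the Kalman matrix is cut off after two blocks, however slightly the followers disagree. The assumption $p\ge3$ cannot be removed (Theorem 4). We do not settle the borderline case $k=(p-1)m$.

The closest earlier work belongs to the following subjects.

- *Hierarchic controllability*, introduced by Lions [11] (see also [1]). There the response of the followers is single-valued.
- *Pessimistic leaders* facing several responses [2, 3, 6, 10]. These works concern existence, optimality and computation.
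- *Ensemble controllability.* Positive results for one parameter, and results on outputs, are in [5, 8]. Chen [4] proved that a real-analytic linear ensemble with two or more parameters is never $L_q$-controllable for $2\le q\le\infty$. That theorem gives some unreachable profile of the full state. It cannot decide our question, which concerns constant profiles and half of the Hamiltonian state, and which can have a positive answer for any number of parameters. We determine the relevant reachable subspace and the cost of reaching it.
- *Web geometry.* We borrow Abel's elimination method and the scheme of the converse of Abel's theorem [7, 12]. The version that we need is proved here.

Sections 2 and 3 state the problem and solve the lower level. Section 4 introduces three nondegeneracy conditions and proves that they are generic. Section 5 contains the converse Abel theorem, and Section 6 treats the upper level.

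## 2 Preliminaries and problem statement

Fix $t_1>0$ and real matrices $A$, $B_l$, $B_f$ of sizes $n\times n$, $n\times k$, $n\times m$, with $k,m\ge1$. The state satisfies
$$\dot x=Ax+B_lu_l+B_fu_f,\qquad x(0)=x_0,$$
with controls in $L_2(0,t_1)$. The cost of follower $i\in\{1,\dots,p\}$ is
$$J_i=x(t_1)^TQ_i^fx(t_1)+\int_0^{t_1}(x^TQ_ix+u_f^TR_iu_f)\,dt,$$
where $Q_i^f\ge0$, $Q_i\ge0$ and $R_i>0$ are constant symmetric matrices.

Let $\Theta$ be the closed unit simplex of $\mathbb R^p$. Put $Q(\theta)=\sum\theta_iQ_i$, and use the same convention for other families indexed by $i$. For given $u_l$, the weakly efficient controls are the unique minimizers of $\sum\theta_iJ_i$, $\theta\in\Theta$ [2, Section 3]. By uniqueness they are efficient. Let $x(\theta,u_l,\cdot)$ be the corresponding state. We study
$$\Phi(\rho,x_0)=\inf_{\|u_l\|_2\le\rho}\ \max_{\theta\in\Theta}|x(\theta,u_l,t_1)|.$$

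DEFINITION 1. The *pessimistically null controllable subspace* is
$$\mathcal N=\{x_0\in\mathbb R^n:\ \Phi(\rho,x_0)\to0\text{ as }\rho\to\infty\}.$$

It is a subspace because the response is linear in $(x_0,u_l)$. Except in Subsections 3.1 and 6.1, we assume:

**(SA)** The pair $(A,B_f)$ is controllable and $[B_l,B_f]$ is injective.

A property holds for *generic costs* if it holds whenever $(Q_i,R_i)_{i\le p}$ lies outside a proper algebraic set depending only on $A,B_l,B_f,p$. The time $t_1$ and the matrices $Q_i^f$ are always arbitrary. We write $\mathbb P^1=\mathbb C\cup\{\infty\}$. In estimates, $c$ and $C$ denote positive constants.

## 3 The lower level problem

### 3.1 The terminal state

Put
$$S(\theta)=B_fR(\theta)^{-1}B_f^T,\qquad L(\theta)=\begin{pmatrix}A&-S(\theta)\\-Q(\theta)&-A^T\end{pmatrix},\qquad E=\begin{pmatrix}I_n\\0\end{pmatrix}.$$
By [2, Theorem 4], the response is $u_f=-R(\theta)^{-1}B_f^T\lambda$, where
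$$\frac d{dt}\binom x\lambda=L(\theta)\binom x\lambda+EB_lu_l,\qquad x(0)=x_0,\quad\lambda(t_1)=Q^f(\theta)x(t_1).\tag1$$
Integrating backwards from $t_1$ gives
$$\Lambda(\theta)\,x(\theta,u_l,t_1)=x_0+\int_0^{t_1}E^Te^{-tL(\theta)}EB_l\,u_l(t)\,dt.\tag2$$
Here $\Lambda(\theta)=E^Te^{-t_1L(\theta)}\binom{I}{Q^f(\theta)}$ is continuous and invertible on $\Theta$ [2, Proposition 4].

Define $G_j(\theta)=E^TL^{2j}[EB_l,\,LEB_l]$, so that $G_0=[B_l,AB_l]$. These matrices are homogeneous of degree zero in $\theta$, since scaling $\theta$ by $\tau$ conjugates $L$ by $\operatorname{diag}(I,\tau I)$. For an entire function $g(\mu)=\sum c_j\mu^j$ with values in $\mathbb C^{2k}$, let
$$\mathcal Tg=\sum_{j\ge0}G_jc_j.$$
The integral in (2) equals $\mathcal Tg$ for
$$c_j=(a_{2j},-a_{2j+1}),\qquad a_j=\frac1{j!}\int_0^{t_1}t^ju_l(t)\,dt.\tag3$$

The next lemma is the usual duality argument (compare [14]).

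**Lemma 1.** *We have $x_0\in\mathcal N$ if and only if the constant $x_0$ is a uniform limit on $\Theta$ of functions $\mathcal Tg$ with $g$ polynomial. In particular, $\mathcal N$ depends neither on $t_1$ nor on the $Q_i^f$.*

*Proof.* A vector measure on $\Theta$ annihilates all the integrals in (2) if and only if it annihilates the columns of $E^Te^{-tL}EB_l$ for all $t\in[0,t_1]$. By analyticity in $t$, this means that it annihilates the columns of all the $G_j$. Apply the Hahn–Banach theorem. Complex coefficients in $g$ add nothing, since the $G_j$ are real. $\square$

### 3.2 The transfer matrix

After linear changes of $x$ and $u_f$, we may suppose that $(A,B_f)$ is in controller form [9]. Thus there are integers $n_1,\dots,n_m\ge1$ with sum $n$ and a constant matrix $K$ such that
$$(s-A)X(s)=B_fD(s),\qquad D(s)=\operatorname{diag}(s^{n_a})-KX(s),\qquad\det D(s)=\det(s-A).$$
Here $X(s)$ is block diagonal, with blocks $(1,s,\dots,s^{n_a-1})^T$. For every $s\in\mathbb C$, the columns of $\binom{X(s)}{D(s)}$ form a basis of $\ker[s-A,-B_f]$. Since $m<n$, some $n_a$ is at least $2$.

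By controllability, $[s-A,-B_f]$ has a polynomial right inverse. Hence there are polynomial matrices $X_1,D_1$ with $(s-A)X_1-B_fD_1=B_l$. By (SA), $[X(s),X_1(s)]$ is injective for every $s$. Define
$$\begin{aligned}W_i(s)&=X(-s)^TQ_iX(s)+D(-s)^TR_iD(s),&W_i(\infty)&=R_i,\\ V_i(s)&=X(-s)^TQ_iX_1(s)+D(-s)^TR_iD_1(s),&V_i(\infty)&=B_f^TQ_iB_l.\end{aligned}$$

The solutions of $(s-A)x=B_fw+B_lv$ are $x=X_1v-Xz$, $w=D_1v-Dz$, with $z\in\mathbb C^m$. The range of $[s+A,B_f]^T$ is the annihilator of the columns of $\binom{X(-s)}{D(-s)}$. Therefore
$$\exists\lambda_i:\ \ (s+A^T)\lambda_i+Q_ix=0,\ \ B_f^T\lambda_i+R_iw=0\quad\Longleftrightarrow\quad W_i(s)z=V_i(s)v,\tag4$$
and $\lambda_i$ is then unique. Applying this to the weighted cost, we obtain
$$G(s,\theta):=E^T(s-L(\theta))^{-1}EB_l=X_1(s)-X(s)W(s,\theta)^{-1}V(s,\theta).\tag5$$

We also have
$$W=D(-s)^T\big[R-B_f^T(s+A^T)^{-1}Q(s-A)^{-1}B_f\big]D(s).$$
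Schur's determinant formula and the identity $W(-s)=W(s)^T$ then give
$$(-1)^n\det W(s,\theta)=\det R(\theta)\det(s-L(\theta))=:\chi(s^2,\theta).$$
The polynomial $\chi(\mu,\theta)$ has degree $n$ in $\mu$ and is homogeneous of degree $m$ in $\theta$. We count its roots in $\mathbb P^1$, and put
$$\chi(\infty,\theta)=\det R(\theta),\qquad C_\sigma=\{\theta\in\mathbb C^p:\chi(\sigma,\theta)=0\}\quad(\sigma\in\mathbb P^1).$$

Finally, let $\mathcal G(\mu,\theta)=E^T(\mu-L^2)^{-1}[EB_l,LEB_l]=\sum_jG_j\mu^{-j-1}$. Then
$$\mathcal G(s^2)=\Big[\frac{G(s)-G(-s)}{2s},\ \frac{G(s)+G(-s)}2\Big].\tag6$$
By (5), $P=\chi\mathcal G$ is a polynomial matrix, homogeneous of degree $m$ in $\theta$. We set, by convention, $P(\infty,\theta)=\det R(\theta)\,G_1(\theta)$. This too is a matrix of forms of degree $m$, because
$$G_1=\big[(A^2+SQ)B_l,\ (A^3+SQA-SA^TQ+ASQ)B_l\big].\tag7$$

Where the roots $\mu_1(\theta),\dots,\mu_n(\theta)$ of $\chi$ are finite and simple, partial fractions give
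$$\mathcal Tg=\sum_{j=1}^n\Gamma_j\,g(\mu_j),\qquad\Gamma_j=\frac{P(\mu_j,\theta)}{\partial_\mu\chi(\mu_j,\theta)}.\tag8$$
In particular, $\sum\Gamma_j=G_0$ and $\sum\mu_j\Gamma_j=G_1$.

## 4 Nondegenerate coalitions

Consider the following conditions.

**(H1)** For every $\sigma\in\mathbb P^1$, the form $\chi(\sigma,\cdot)$ is nonzero and irreducible.

**(H2)** For every $\sigma\in\mathbb P^1$, there is a point $\theta$ at which the roots $\mu_1=\sigma,\mu_2,\dots,\mu_n$ of $\chi$ are simple and $d\mu_1\wedge d\mu_j\ne0$ for all $j\ge2$.

**(H3)** For every $s\in\mathbb P^1$, the $pm\times(m+k)$ matrix $\mathcal W(s)$ with block rows $[W_i(s),-V_i(s)]$ has maximal rank.

Condition (H2) implies that the $C_\sigma$ are pairwise distinct, and that none lies in the set $\Delta$ where $\chi(\cdot,\theta)$ has a multiple root.

**Proposition 1.** *If $p,m\ge3$, then (H1) and (H2) hold for generic costs. If $k\ne(p-1)m$, then (H3) holds for generic costs.*

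*Proof.* We may work with complex symmetric $Q_i,R_i$, since a nonzero polynomial cannot vanish at all real points.

*Condition (H1).* Fix distinct numbers $d_1,\dots,d_m$. We first show that
$$\det(\theta_1I+\theta_2\operatorname{diag}(d_a)+\theta_3Z)\tag9$$
is irreducible for all symmetric $Z=(z_{ab})$ outside a set of codimension at least two.

Let $\kappa_a(t)$ be the eigenvalue of $\operatorname{diag}(d_a)+tZ$ near $d_a$. A factorization of (9) gives a proper subset $I\subset\{1,\dots,m\}$ such that $\sum_{a\in I}\kappa_a(t)$ is affine in $t$. Since $m\ge3$, we can take $|I|\ge2$. By the standard perturbation formulas, the coefficients of $t^2$ and $t^3$ in this sum are
$$\sum_{a\in I,\,b\notin I}\frac{z_{ab}^2}{d_a-d_b},\qquad\sum_{a\in I,\,b\notin I}\frac{z_{ab}^2(z_{bb}-z_{aa})}{(d_a-d_b)^2}+r(Z),$$
where $r$ involves only off-diagonal entries. A common factor of these two polynomials involves no diagonal entry. It therefore divides the coefficient of $z_{aa}$ in the second one, for every $a\in I$. These coefficients are nonzero and involve disjoint sets of variables. So the two polynomials are coprime, which proves the assertion.

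Taking the three matrices in (9) as $R_1,R_2,R_3$ settles $\sigma=\infty$. Now fix $s\in\mathbb C$, and let $\mathcal B_s$ be the algebraic set of costs for which (H1) fails at $s^2$. Let $M$ select the first coordinate of each block, so that $MX(s)=I$. Consider the costs
$$Q_1=M^TM,\qquad Q_2=M^T\operatorname{diag}(d_a)M,\qquad Q_3=M^TZM,$$
with all other matrices zero. On this affine slice, $\det W$ is (9). Hence $\mathcal B_s$ meets the slice in codimension at least two.

Suppose that $\mathcal B_s$ has a component $\{h=0\}$ of codimension one. The connected group $GL_p$ acts on the index $i$ and preserves $\mathcal B_s$, so it multiplies $h$ by a positive power of the determinant. Consequently $h$ vanishes when $(Q_3,R_3)=0$. The component therefore meets the slice, and does so in codimension at most one. This is a contradiction.

Thus each $\mathcal B_s$ has codimension at least two, and their union over $s$ lies in a proper algebraic set.

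*Condition (H2).* The pairs $(\chi,\sigma)$ satisfying the condition form a constructible set. It is open by the implicit function theorem, hence Zariski open. Since $\mathbb P^1$ is complete, (H2) is a Zariski open condition on $\chi$, and one example suffices.

Let $\ell_a(\mu)$ be a general triple of polynomials of degree $n_a$, for $a=1,\dots,m$. These triples parametrize birationally distinct curves of degrees $n_a$ in $\mathbb P^2$. For $a\ne b$, the three components of $\ell_a\times\ell_b$ are linearly independent, since this open condition holds for $(1,\mu,0)$ and $(0,1,\mu)$. After a small Möbius change of the parameter of $\ell_1$, for each $\sigma$ one of the points $\ell_1(\sigma),\ell_2(\sigma)$ is a smooth point $q$ of the union of the curves. Put
$$\chi_0(\mu,\theta)=\prod_a\ell_a(\mu)\cdot(\theta_1,\theta_2,\theta_3).$$

A general line $(\theta_1:\theta_2:\theta_3)$ through $q$ meets the union transversally in $n$ distinct points. Thus each factor has simple roots. A common root $\mu$ of two factors would satisfy $q\cdot(\ell_a\times\ell_b)(\mu)=0$. There are finitely many such $\mu$, and each determines the line, because $\ell_a(\mu)$ and $\ell_b(\mu)$ are not both $q$. So all the roots are simple for a general line. Their differentials are nonzero multiples of the $n$ distinct intersection points. Hence $\chi_0$ satisfies (H2).

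Write the $a$-th factor as $\sum_jq_{aj}(\theta)(-\mu)^j$. Take $Q(\theta)$ diagonal, with entries $\tau^{2(n_a-j)}q_{aj}$ for $0\le j<n_a$, and take $R(\theta)=\operatorname{diag}(q_{an_a})$. As $\tau\to\infty$, we have $D(\tau s)\operatorname{diag}(\tau^{-n_a})\to\operatorname{diag}(s^{n_a})$. It follows that
$$(-1)^n\tau^{-2n}\chi(\tau^2\mu,\theta)\to\chi_0(\mu,\theta).$$
So (H2) holds for large $\tau$.

*Condition (H3).* Let $m+k<pm$. For $s\in\mathbb C$ and $(z,v)\ne0$, the vector $x=X_1v-Xz$ is nonzero. Hence $Q_i\mapsto X(-s)^TQ_ix$ is onto $\mathbb C^m$, and $\mathcal W(s)(z,v)=0$ imposes $pm$ independent linear conditions on the costs. The pairs $(s,[z:v])$ form a variety of dimension $m+k<pm$. So the bad costs lie in a proper algebraic set.

Let $m+k>pm$. If $y=(y_1,\dots,y_p)$ has $y_i\ne0$, then $Q_i\mapsto(X(-s)y_i)^TQ_i[X,X_1]$ is onto. Thus $y^T\mathcal W(s)=0$ imposes $m+k$ conditions, while $(s,[y])$ varies in dimension $pm$.

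Both counts also apply at $s=\infty$, since $B_l$ and $B_f$ are injective and $R_i,Q_i$ vary independently. $\square$

**Lemma 2.** *Assume (H1), (H3) and $k<(p-1)m$. Let $\sigma\in\mathbb P^1$ and $v\in\mathbb C^{2k}$. If $P(\sigma,\cdot)v$ vanishes on a nonempty open subset of $C_\sigma$, then $v=0$.*

*Proof.* We first prove the following.

$(*)$ *Let $s\in\mathbb P^1$, $b\in\mathbb C^k$ and $z(\theta)=W(s,\theta)^{-1}V(s,\theta)b$. If $\xi^Tz$ is constant for some $\xi\ne0$, then $b=0$.*

On the irreducible hypersurface $\det W=0$, the adjugate $W^\#$ has rank at most one. So on this hypersurface
$$(W^\#Vb)(\xi^TW^\#)=(\xi^TW^\#Vb)\,W^\#=0.$$
The row $\xi^TW^\#$ is nonzero of degree $m-1$, so it does not vanish identically there. Hence $\det W$ divides $W^\#Vb$, which has the same degree. Thus $z$ is constant and $\mathcal W(s)(z,b)=0$. By (H3), $b=0$.

Now write $v=(v_0,v_1)$. By (H1), $\chi(\sigma,\cdot)$ divides $P(\sigma,\cdot)v$. Therefore $\mathcal G(\sigma,\cdot)v$ is constant, or $G_1v$ is constant if $\sigma=\infty$. Choose $a$ with $n_a\ge2$.

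If $\sigma=s^2\notin\{0,\infty\}$, put $v_\pm=\frac12(v_1\pm v_0/s)$ and $z^\pm=W(\pm s)^{-1}V(\pm s)v_\pm$. By (5) and (6), $X(s)z^++X(-s)z^-$ is constant. The first two rows of block $a$ show that $z_a^++z_a^-$ and $s(z_a^+-z_a^-)$ are constant. By $(*)$, $v_\pm=0$.

If $\sigma=0$, then $\mathcal G(0)v$ is the derivative of $G(s)(v_0+sv_1)$ at $s=0$. The second row of block $a$ shows that the $a$-th component of $W(0)^{-1}V(0)v_0$ is constant, so $v_0=0$. The first row then gives $v_1=0$.

If $\sigma=\infty$, controllability and $m<n$ provide $y$ with $y^TB_f=0\ne y^TAB_f$. By (7), $y^TAB_fR^{-1}B_f^TQB_lv_1$ is constant, so $v_1=0$ by $(*)$. Then $SQB_lv_0$ is constant, and $(*)$ gives $v_0=0$. $\square$

## 5 A converse Abel theorem

In this section we assume (H1)–(H3) and $k<(p-1)m$. Fix a small ball $U\subset\mathbb C^p$, centred at a real point with positive coordinates, on which the roots $\mu_j$ are finite and simple. The field $\mathbb F=\mathbb C(\theta)[\mu_1,\dots,\mu_n]$ of meromorphic functions on $U$ is closed under differentiation.

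Polynomials can imitate unrelated functions near different roots. We therefore generalize (8) to
$$F=\sum_{j=1}^n\Gamma_j\,g_j(\mu_j),\tag{10}$$
where $g_1,\dots,g_n$ are independent germs, or formal power series, with values in $\mathbb C^{2k}$.

**Lemma 3.** *For each $i$ there is an identity*
$$g_i(\mu_i)=\mathcal D_iF-\sum_{j\ne i}\sum_{r}c_{ijr}\,g_j^{(r)}(\mu_j).\tag{11}$$
*For each scalar component $\gamma$ of $g_i$ there is an identity*
$$\gamma^{(d)}(\mu_i)+\sum_{r<d}b_r\,\gamma^{(r)}(\mu_i)=\mathcal DF.\tag{12}$$
*The sums are finite, and $\mathcal D_i,\mathcal D$ are linear differential operators. All coefficients have entries in $\mathbb F$ and are independent of $g_1,\dots,g_n$.*

*Proof.* By (H1), $\mu_i$ is not constant, say $\partial_a\mu_i\not\equiv0$. The fields $Y_b=\partial_b-(\partial_b\mu_i/\partial_a\mu_i)\partial_a$, $b\ne a$, are coordinate fields along its level sets.

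The rows of all the matrices $Y^\alpha\Gamma_i$ span $\mathbb F^{2k}$. Otherwise, at a general point, all these matrices would annihilate some $v\ne0$. Then $\Gamma_iv$ would vanish on an open piece of some $C_\sigma$, contrary to Lemma 2. So a combination $\mathcal D_i$ of the $Y^\alpha$, with matrix coefficients, satisfies $\mathcal D_i\Gamma_i=I$. Since the $Y_b$ annihilate $g_i(\mu_i)$, this gives (11).

For $j\ne i$ we have $d\mu_i\wedge d\mu_j\not\equiv0$, since the $C_\sigma$ are irreducible and distinct. Choose a vector field $Y$ over $\mathbb F$ with $Y\mu_j=0\ne Y\mu_i$. Take the component of (11) that contains $\gamma$. On the terms involving $g_j$, the field $Y$ only differentiates a finite vector of coefficients. The successive derivatives of this vector are linearly dependent over $\mathbb F$, so some monic polynomial in $Y$ over $\mathbb F$ annihilates these terms.

Applying this operator removes $g_j$. It leaves a nonzero differential expression in $\gamma$, because $Y\mu_i\ne0$. Repeating this for all $j\ne i$ and dividing by the leading coefficient gives (12). $\square$

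Call $\theta^0\in U$ *regular* if all the $d\mu_j$ are nonzero there and no denominator in Lemma 3, taken in $\mathbb C[\theta]$, vanishes there.

**Proposition 2.** *Let $\theta^0$ be regular, and let $g_j$ be formal power series at $\mu_j(\theta^0)$. If (10) is constant, then every $g_j$ is constant and $F\in\mathcal K+i\mathcal K$.*

*Proof.* *Step 1: continuation.* Restrict (12) to a line through $\theta^0$ on which $\mu_i$ is a local coordinate. Since $F$ is constant, we obtain a monic linear ordinary differential equation for $\gamma$. Its coefficients and right-hand side are algebraic functions, holomorphic at $\mu_i(\theta^0)$. Hence the $g_j$ converge. Moreover, there is a finite set $\Sigma\subset\mathbb P^1$, containing $\infty$, such that they continue holomorphically along all paths avoiding $\Sigma$. Put
$$\Omega=\mathbb C^p\setminus\Big(\Delta\cup\bigcup_{\sigma\in\Sigma}C_\sigma\Big).$$
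Moving $\theta^0$ slightly, we may assume that it lies in $\Omega$. Identities (10) and (11) persist along every path in $\Omega$, with meromorphic coefficients.

Consider the projection
$$\{(\mu,\theta):\theta\in\Omega\cap C_\mu\}\longrightarrow\mathbb P^1\setminus\Sigma.$$
By (H1) and (H2), each fibre is a nonempty Zariski open subset of an irreducible hypersurface, hence path connected. Each fibre also contains a point where $\nabla_\theta\chi\ne0$, so the projection has local sections everywhere. By joining local sections inside fibres, we can lift any path, with pauses, and prescribe both endpoints of the lift.

*Step 2: the $g_j$ are rational.* It suffices to treat $g_1$. Fix $\sigma\in\Sigma$. Choose a smooth point of $C_\sigma$ outside $\Delta$ and outside the other $C_{\sigma'}$, $\sigma'\in\Sigma$. On a small neighbourhood $O$ of this point, the roots are holomorphic maps $\nu_j:O\to\mathbb P^1$. We number them so that $O\cap C_\sigma=\{\nu_1=\sigma\}$, while $\nu_2,\dots,\nu_n$ avoid $\Sigma$. We take $O$ to be a coordinate polydisc whose first coordinate is $\nu_1-\sigma$, or $1/\nu_1$ if $\sigma=\infty$.

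By Step 1, any branch of $g_1$ near $\sigma$ is reached along a path in $\Omega$ that ends in $O$ and takes $\mu_1$ to $\nu_1$. Renumber the other roots so that it takes $\mu_j$ to $\nu_j$. For $j\ge2$, the functions $g_j^{(r)}(\nu_j)$ extend holomorphically to the simply connected set $O$. By (11), $g_1(\nu_1)$ extends meromorphically to $O$, and it depends only on the first coordinate.

Thus every branch of $g_1$ is single-valued and meromorphic near every point of $\Sigma$. By the monodromy theorem on $\mathbb P^1$, $g_1$ is rational, with poles in $\Sigma$.

*Step 3: the $g_j$ are constant.* Continue (10) to $O$ as above. The terms with $j\ge2$ are holomorphic there, hence so is $\Gamma_1g_1(\nu_1)$.

Suppose that $g_1$ has a pole at a finite $\sigma$, with leading coefficient $v\ne0$. Then $P(\sigma,\cdot)v=0$ on $O\cap C_\sigma$, contrary to Lemma 2. So $g_1$ is a polynomial.

Suppose that it has degree $d\ge1$ and leading coefficient $v$, and take $\sigma=\infty$. Since $\sum\nu_j\Gamma_j=G_1$, the matrix $(\det R)\,\nu_1\Gamma_1$ is holomorphic on $O$ and equals $P(\infty,\cdot)$ on $C_\infty$. Multiply $\Gamma_1g_1(\nu_1)$ by $(\det R)\,\nu_1^{1-d}$, which is holomorphic and vanishes on $C_\infty$. We obtain $P(\infty,\cdot)v=0$ on $O\cap C_\infty$, again contrary to Lemma 2.

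*Step 4: the value of $F$.* By (H1), $\chi$ is irreducible in $\mathbb C[\mu,\theta]$. Indeed, in a factorization one factor would depend only on $\mu$, and it could have no zero. So the Galois group of $\mathbb F/\mathbb C(\theta)$ permutes the $\mu_j$ transitively, and the $\Gamma_j$ with them. Averaging (10) over this group gives
$$F=G_0\Big(\frac1n\sum_jg_j\Big).\qquad\square$$

Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$.

**Corollary 1.** *There are a real point $\theta^0\in U$ and linear differential operators $\mathcal L_1,\mathcal L_2$, with holomorphic coefficients near $\theta^0$ and without terms of order zero, such that for every entire $g$,*
$$\Pi\,\mathcal Tg=\mathcal L_1\mathcal Tg,\qquad g'(\mu_1)=\mathcal L_2\mathcal Tg.\tag{13}$$

*Proof.* The derivatives $\partial^\alpha F$, $1\le|\alpha|\le d$, are linear forms in the jets $g_j^{(r)}(\mu_j)$, $r\le d$. Let $N_d(\theta)$ be their matrix. Let $\tilde N_d$ be obtained by appending the forms $\Pi F$ and $g_1'(\mu_1)$. By Baire's theorem, there is a regular real point $\theta^0$ at which all these matrices have their generic ranks.

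For fixed $r$, the images of $\ker N_d(\theta^0)$ in the space of $r$-jets decrease with $d$, so they stabilize. Truncation maps each stable image onto the preceding one. Every element of a stable image therefore comes from formal series for which $F$ is constant.

By Proposition 2, for large $d$ the appended forms vanish on $\ker N_d(\theta^0)$. Hence $N_d$ and $\tilde N_d$ have the same constant rank near $\theta^0$. The appended rows are thus holomorphic combinations of the rows of $N_d$. Now take all $g_j$ equal to $g$. $\square$

## 6 The upper level problem

### 6.1 Arbitrary coalitions

**Theorem 1.** *For all data, without (SA), we have $\mathcal K\subset\mathcal N$. For $x_0\in\mathcal K$ and large $\rho$,*
$$\Phi(\rho,x_0)\le e^{-c\rho^{1/3}\log\rho}.$$
*For $x_0\in\operatorname{im}B_l$, the bound improves to $e^{-c\rho\log\rho}$.*

*Proof.* Let $x_0=B_lv_0+AB_lv_1$. The orthonormal Legendre polynomials $e_j$ of $[0,t_1]$ satisfy $e_j(0)=O(j^{1/2})$ and $e_j'(0)=O(j^{5/2})$. Put
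$$u_l=\sum_{j\le d}\big(e_j'(0)v_1-e_j(0)v_0\big)e_j.$$
Then $\|u_l\|_2\le Cd^3$, and $\|u_l\|_2\le Cd$ if $v_1=0$. Moreover, $\int\phi u_l=\phi'(0)v_1-\phi(0)v_0$ for every polynomial $\phi$ of degree at most $d$.

Since $E^Te^{-tL}EB_l=B_l-tAB_l+O(t^2)$, its Taylor polynomial of degree $d\ge1$ contributes exactly $-x_0$ to the integral in (2). The remainder contributes at most $C^d/d!$, uniformly on $\Theta$. Take $d$ as large as the budget allows. $\square$

### 6.2 The case $p\ge3$ and $k<(p-1)m$

**Theorem 2.** *Assume (SA), $p,m\ge3$ and $k<(p-1)m$. If the costs satisfy (H1)–(H3), which is the case generically, then*
$$\mathcal N=\operatorname{im}[B_l,AB_l].$$
*More precisely:*

*(a) There is $c>0$ such that $\Phi(\rho,x_0)\ge c\operatorname{dist}(x_0,\mathcal K)$ for all $\rho$ and $x_0$.*

*(b) If $x_0\in\mathcal K\setminus\operatorname{im}B_l$, then $-\log\Phi(\rho,x_0)\asymp\rho^{1/3}\log\rho$ as $\rho\to\infty$.*

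*(c) If $x_0\in\operatorname{im}B_l\setminus\{0\}$, then $-\log\Phi(\rho,x_0)\asymp\rho\log\rho$ as $\rho\to\infty$.*

*In particular, no nonzero state can be steered exactly to the origin against all efficient responses.*

*Proof.* Let $\|u_l\|_2\le\rho$ and $\varepsilon=\max_\Theta|x(\theta,u_l,t_1)|$. Define $g$ by (3), and put $f=x_0+\mathcal Tg$. By (2) and homogeneity, $|f|\le C\varepsilon$ on the positive orthant.

Since $\mathcal L_1$ annihilates constants, (13) gives
$$\Pi x_0=\Pi f-\mathcal L_1f.$$
Integrate this identity against a fixed test function of integral one, supported in a real neighbourhood of $\theta^0$. Integration by parts yields $|\Pi x_0|\le C\varepsilon$. This proves (a), and Theorem 1 then gives $\mathcal N=\mathcal K$.

It remains to bound $\varepsilon$ from below in (b) and (c). Let $\varepsilon\le1\le\rho$. The constants may now depend on $x_0$.

On a fixed complex neighbourhood of $\theta^0$, the function $f$ is holomorphic and bounded by $C\rho$. The two-constants theorem, applied in one variable at a time, gives $|f|\le C\rho\varepsilon^\kappa$ on a smaller neighbourhood, for some fixed $\kappa\in(0,1)$. By (13) and Cauchy's estimates, the same bound holds for $g'$ on a fixed disc.

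Also, $|g'|\le C\rho$ on every fixed compact set. After decreasing $\kappa$, the three circles theorem gives
$$|g'|\le\eta:=C\rho\varepsilon^\kappa$$
on a disc containing the unit disc and all the $\mu_j(\theta^0)$. Cauchy's estimates, and (8) at $\theta^0$, now imply
$$|a_j|\le\eta\quad(j\ge2),\qquad|x_0+B_la_0-AB_la_1|\le C\eta.\tag{14}$$
If $\eta$ exceeds a small fixed constant, the required bounds are immediate. Otherwise, (14) gives $|a_r|\ge c$, with $r=1$ in case (b) and with $r=0$ or $r=1$ in case (c).

Define a polynomial $\psi$ of degree $2N-2$ by
$$\psi(t_1\sin^2\alpha)=\Big(\frac{\sin N\alpha}{N\sin\alpha}\Big)^4.$$
Then $\psi(0)=1$ and $0\le\psi(t)\le\min\{1,t_1^2N^{-4}t^{-2}\}$ on $[0,t_1]$. Markov's inequality gives $|\psi'(0)|\le CN^2$. The polynomials $\phi_1=t\psi$ and $\phi_0=\psi-\psi'(0)\phi_1$ therefore satisfy
$$\phi_r^{(j)}(0)=\delta_{rj}\quad(j=0,1),\qquad\|\phi_r\|_2\le CN^{-2r-1}.$$
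Iterating Markov's inequality, we also get $\sum_j|\phi_r^{(j)}(0)|\le(CN)^{CN}$. Since $\int\phi_ru_l=\sum_j\phi_r^{(j)}(0)a_j$, it follows from (14) that
$$c\le|a_r|\le C\rho N^{-2r-1}+(CN)^{CN}\eta.$$
Choose $N=\lceil C'\rho^{1/(2r+1)}\rceil$, with $C'$ so large that the first term on the right is at most $c/2$. For large $\rho$ we obtain
$$\varepsilon\ge\exp\big(-C\rho^{1/(2r+1)}\log\rho\big).$$
Together with Theorem 1, this proves (b) and (c). $\square$

REMARK 1. The proof of (a) also bounds $\int_\Theta|x(\theta,u_l,t_1)|\,d\theta$ from below. So the obstruction remains for a leader who averages uniformly over the weights, as in the risk-neutral formulation of [6].

### 6.3 The case $k>(p-1)m$

**Theorem 3.** *Assume (SA) and $k>(p-1)m$. If the costs satisfy (H3), which is the case generically, then $\mathcal N=\mathbb R^n$. If, in addition, $[B_f,AB_f]$ is injective, then for every $x_0$ there is a smooth $u_l$ for which the followers have only one efficient response, and this response gives $x(t_1)=0$.*

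*Proof.* Consider the system
$$\dot x=Ax+B_lu_l+B_fw,\qquad\dot\lambda_i=-A^T\lambda_i-Q_ix,\qquad h_i:=R_iw+B_f^T\lambda_i=0\quad(1\le i\le p).\tag{15}$$
If a solution vanishes at $t_1$, then $x$ and $\lambda=\sum\theta_i\lambda_i$ satisfy (1) for every $\theta$. In that case $w$ is the only efficient response, and $x(t_1)=0$.

By (4), the kernel of the polynomial matrix of (15) at $s\in\mathbb C$ is isomorphic to $\ker\mathcal W(s)$. By (H3) its dimension is constant, so the Smith form of this matrix is $\operatorname{diag}(I,0)$. Hence the smooth solutions of (15) are exactly the functions $M(d/dt)\ell$, for a fixed polynomial matrix $M$ and arbitrary smooth $\ell$ (see [13]). Multiplying $\ell$ by a cutoff makes any solution vanish near $t_1$ without changing it near $0$. It remains to find the possible values of $x(0)$.

The differential equations in (15) give
$$\dot h_i=R_i\dot w-B_f^TA^T\lambda_i-B_f^TQ_ix,$$
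$$\ddot h_i=R_i\ddot w-B_f^TQ_iB_lu_l+(\text{a linear function of }x,w,\lambda_i).$$
Since $\mathcal W(\infty)$ is onto, we can choose $(\ddot w,u_l)$ as a linear feedback that makes all the $\ddot h_i$ zero. Thus any initial values of $x,w,\dot w,\lambda_i$ with $h_i=\dot h_i=0$ extend to a solution.

Given $x_0$, surjectivity of $\mathcal W(\infty)$ provides $z,v$ with $R_iz=B_f^TQ_i(x_0+B_lv)$ for all $i$. The initial values $x=x_0+B_lv$, $w=0$, $\dot w=z$, $\lambda_i=0$ are admissible. Hence $x_0+B_lv\in\mathcal N$, and $x_0\in\mathcal N$ by Theorem 1.

If $[B_f,AB_f]$ is injective, take instead $x=x_0$ and $w=\dot w=0$, and solve $B_f^T\lambda_i=0$, $B_f^TA^T\lambda_i=-B_f^TQ_ix_0$ for $\lambda_i$. $\square$

**Corollary 2.** *Assume (SA), $p,m\ge3$ and $k\ne(p-1)m$. For generic costs, $\mathcal N=\mathbb R^n$ if and only if*
$$\operatorname{rank}[B_l,AB_l]=n\qquad\text{or}\qquad k>(p-1)m.$$

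### 6.4 The case of two followers

The approximation step in the next proof is the standard one for ensembles with one parameter [5, 8].

**Theorem 4.** *Assume (SA), $m\ge3$ and $p=2$. There is a nonempty open set of positive definite costs $(Q_1,R_1,Q_2,R_2)$ for which $\mathcal N=\mathbb R^n$.*

*Proof.* By discarding inputs, we may assume $k=1$. Choose an auxiliary coalition of three followers with positive definite costs satisfying (H1)–(H3). Near a general positive weight, $L$ has $2n$ simple eigenvalues $\pm s_j$, with $s_j^2=\mu_j$. Let $\Pi_j^\pm$ be the spectral projections. Then
$$\Gamma_j\binom{\pm s_j}{1}=\pm2s_j\,E^T\Pi_j^\pm EB_l.$$
By Lemma 2, none of these vectors vanishes identically. At a general positive weight, the vectors $\Pi_j^\pm EB_l$ therefore form a basis of eigenvectors, and $[\Gamma_1,\dots,\Gamma_n]$ has rank $n$.

Through such a weight, take a real segment along which every $\mu_j$ has nonzero derivative. If the segment is short, the rank remains $n$ on it, and the $\mu_j$ embed it as disjoint arcs in $\mathbb C$. Let the two followers have the weighted costs at its endpoints. Their simplex $\Theta$ parametrizes the segment, and these properties persist under small perturbations of the two costs.

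Given $x_0$, choose continuous functions $h_j$ on $\Theta$ with $\sum\Gamma_jh_j=x_0$. Define $g=h_j\circ\mu_j^{-1}$ on the $j$-th arc. The union of the arcs has empty interior and connected complement. By Mergelyan's theorem, $g$ is a uniform limit of polynomials on this union. Now (8) and Lemma 1 give $x_0\in\mathcal N$. $\square$

REMARK 2. The assumption $m\ge3$ in Theorem 2 is automatic when each follower owns at least one input, as in [2]. The genericity assumption does exclude some structured coalitions. For instance, (H1) fails when all the $R_i$ are diagonal. Theorem 1 still applies to such coalitions, but we do not claim that $\mathcal N=\mathcal K$ for them.

## References

[1] F. D. Araruna, E. Fernández-Cara and M. C. Santos, Stackelberg–Nash exact controllability for linear and semilinear parabolic equations, ESAIM Control Optim. Calc. Var. 21 (2015), 835–856.

[2] H. Bonnel and J. Morgan, Optimality conditions for semivectorial bilevel convex optimal control problems, CSEF Working Paper 301 (2011).

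[3] H. Bonnel and J. Morgan, Semivectorial bilevel convex optimal control problems: existence results, SIAM J. Control Optim. 50 (2012), 3224–3241.

[4] X. Chen, Controllability issues of linear ensemble systems over multi-dimensional parameterization spaces, arXiv:2003.04529.

[5] G. Dirr and M. Schönlein, Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems, J. Differential Equations 283 (2021), 216–262.

[6] T. Giovannelli, G. D. Kent and L. N. Vicente, Bilevel optimization with a multi-objective lower-level problem: risk-neutral and risk-averse formulations, arXiv:2302.05540.

[7] P. A. Griffiths, Variations on a theorem of Abel, Invent. Math. 35 (1976), 321–390.

[8] U. Helmke and M. Schönlein, Uniform ensemble controllability for one-parameter families of time-invariant linear systems, Systems Control Lett. 71 (2014), 69–77.

[9] T. Kailath, Linear Systems, Prentice-Hall, 1980.

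[10] J. Li, J. Zhang and Z. Zhu, Stackelberg games with a robust leader, arXiv:2607.21890.

[11] J.-L. Lions, Hierarchic control, Proc. Indian Acad. Sci. Math. Sci. 104 (1994), 295–304.

[12] J. V. Pereira and L. Pirio, An Invitation to Web Geometry, Springer, 2015.

[13] J. W. Polderman and J. C. Willems, Introduction to Mathematical Systems Theory, Springer, 1998.

[14] R. Triggiani, Controllability and observability in Banach space with bounded operators, SIAM J. Control 13 (1975), 462–491.
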